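# Asymptotic properties of the exact QML estimator for a non-invertible moving average with a sinusoidal coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first-order moving average whose coefficient is a sinusoid of time, with unknown amplitude and phase and a known irrational period. The model is not invertible when the amplitude exceeds 2. It is shown that the parameters can then be estimated at rate $n$, that this rate is optimal, and that unconditional least squares attains it. The maximizer of the exact Gaussian likelihood is consistent, but its error is of exact order $n^{-2/3}$, even for Gaussian innovations. The likelihood ratio statistic for the true parameter grows linearly in $n$. The cause is a family of very narrow likelihood peaks, attached to the dates at which the coefficient can be made to vanish. In the Gaussian case the asymptotic distribution of the estimator is also obtained. The orders are exact for quadratic irrational periods and zero phase, and they hold up to powers of $\log n$ for almost every period and phase.

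Running title: Exact QMLE for a non-invertible tdMA model

## 1 Introduction

Estimation of autoregressive-moving average (ARMA) models with time-dependent coefficients is well understood when the remote past has little influence on the residuals. Kwoun & Yajima (1986), Bibi & Francq (2003) and Azrak & Mélard (2006) obtain asymptotic normality at rate $n^{1/2}$ for univariate series. Alj, Ley & Mélard (2015), published as Alj et al. (2017), do so for the Gaussian quasi-maximum likelihood estimator (QMLE) of vector models. Alj et al. (2025) extend the theory to arrays, and Alj et al. (2016) give an algorithm for the exact Gaussian likelihood.

The leading example of Alj, Ley & Mélard (2015) has autoregressive coefficients of the form $A'\sin(at+A'')$. The amplitude and phase are unknown, and the period is taken irrational so that the series cannot be stacked into a stationary one. Their theory also covers moving averages, and they observe that a process started at time 1 needs no invertibility condition. Their assumption of geometrically decaying weights nevertheless plays the role of such a condition. This suggests a question. *What does the exact QMLE do when the same sinusoid is the coefficient of a moving average that is not invertible?*

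Non-invertibility corresponds to amplitudes larger than 2. Under a mild arithmetic condition on the period and phase, we find the following.

1. The optimal rate of estimation is $n$. It is attained by minimizing the quadratic form of the likelihood and ignoring the determinant.
2. The exact QMLE converges at rate $n^{2/3}$ and no faster, and the likelihood ratio statistic for the true value is of order $n$.

Both statements hold when the Gaussian likelihood is the true one. The model then has two coefficient parameters and a scale, its observations are 1-dependent with bounded variances, and its profile likelihood is real analytic and bounded on the parameter set.

Two other lines of work should be compared with these results.

- *Non-invertible moving averages.* For constant coefficients the rate $n$ is known at a unit root, see Davis & Dunsmuir (1996) and Davis & Song (2011), and see Améndola & Riffo (2026) for the critical points of the likelihood. A root and its reciprocal cannot be distinguished without non-Gaussian innovations (Lii & Rosenblatt, 1992; Gouriéroux et al., 2020), although periodic second moments can remove such ambiguities (Tong et al., 1994). Invertibility for time-dependent coefficients is studied by Hallin (1986). Here the rate $n$ holds on an open set of parameters, and it comes from the dates at which the coefficient is almost zero.
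- *Failures of maximum likelihood.* Narrow peaks are a classical source of unbounded likelihoods and of inconsistency, see Kiefer & Wolfowitz (1956), Ferguson (1982), Le Cam (1990) and Crisp & Burridge (1994). Suboptimal rates are known in large nonparametric models (Birgé & Massart, 1993). Our peaks are of the classical kind, but they compete with a very sharp quadratic form, and the outcome is consistency at a slower power of $n$. To our knowledge this has not been observed before for ARMA models.

Section 2 recalls the exact likelihood of a general time-dependent first-order moving average, or tdMA(1). Section 3 introduces the sinusoidal model and states the theorems, and Section 4 gives two examples. The proofs are in Appendix A. Appendix B contains the arithmetic estimates and checks the assumptions for the examples.

## 2 Exact QMLE for a general tdMA(1) model

### 2.1 Some preliminaries

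Let $b_t(\theta)$ be deterministic and continuous in $\theta$ on a compact set $\Theta$. We observe

$$x_t=\epsilon_t+b_t(\theta^0)\epsilon_{t-1},\qquad t=1,\dots,n, \tag{2.1}$$

where $\epsilon_0,\epsilon_1,\dots$ are independent, with mean zero and variance $\sigma^2$. As is usual for the exact likelihood, $\epsilon_0$ is random and is not set to zero. Write (2.1) as $x=M(\theta^0)\epsilon$, with $\epsilon=(\epsilon_0,\dots,\epsilon_n)^T$ and $M(\theta)$ an $n\times(n+1)$ bidiagonal matrix. Put $\Gamma(\theta)=M(\theta)M(\theta)^T$ and

$$S_n(\theta)=x^T\Gamma(\theta)^{-1}x,\qquad D_n(\theta)=\det\Gamma(\theta),\qquad Q_n(\theta)=n\log S_n(\theta)+\log D_n(\theta). \tag{2.2}$$

Up to a constant, $Q_n$ is minus twice the Gaussian log-likelihood maximized over $\sigma^2$. The *exact QMLE* $\hat\theta_n$ is any measurable minimizer of $Q_n$ on $\Theta$. The *unconditional least squares estimator* $\tilde\theta_n$ (Box et al., 2008) is any measurable minimizer of $S_n$ on $\Theta$.

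The formula for the solution of least norm and the Cauchy–Binet formula give the standard expressions

$$S_n(\theta)=\min\{\|e\|^2: M(\theta)e=x\},\qquad D_n(\theta)=1+\sum_{k=1}^n\{b_1(\theta)\cdots b_k(\theta)\}^2. \tag{2.3}$$

In particular $S_n(\theta^0)\le\|\epsilon\|^2$ and $D_n\ge1$.

### 2.2 The backward representation

Write $b_t=b_t(\theta)$ and $\beta_t=b_t(\theta)-b_t(\theta^0)$. We call $d=(d_0,\dots,d_n)^T$ *admissible* for $\theta$ if $M(\theta)(\epsilon+d)=x$, that is, if

$$d_t+b_td_{t-1}=-\beta_t\epsilon_{t-1},\qquad t=1,\dots,n. \tag{2.4}$$

Thus $S_n(\theta)$ is the minimum of $\|\epsilon+d\|^2$ over admissible $d$. We solve (2.4) backwards in time, with the weights

$$w_{t0}=1,\qquad w_{tk}=w_{tk}(\theta)=\frac{(-1)^k}{b_{t+1}\cdots b_{t+k}}.$$

Let $\mathcal N\subset\{1,\dots,n+1\}$ contain $n+1$ and every date at which $b_t=0$. For $0\le t\le n$, let $t^+$ be the smallest element of $\mathcal N$ larger than $t$, and put

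$$g_t=\sum_{k=1}^{t^+-t-1}w_{tk}\,\beta_{t+k}\,\epsilon_{t+k-1}. \tag{2.5}$$

Then $g=G(\theta)\epsilon$ for an upper triangular matrix $G(\theta)$, and $g$ satisfies (2.4) for every $t\notin\mathcal N$. For $s\in\mathcal N$, let $v_s$ have entries $w_{t,s-1-t}$ at the indices $t$ with $t^+=s$, and zeros elsewhere. The $v_s$ have disjoint supports, and every admissible $d$ satisfies

$$d=g+\sum_{s\in\mathcal N}d_{s-1}v_s. \tag{2.6}$$

Finally, suppose that $s+m\le n$ and $b_{s+1}\cdots b_{s+m}\ne0$. Multiplying (2.4) at date $s+k$ by $w_{sk}$ and summing gives the telescoping identity

$$b_sd_{s-1}+w_{sm}d_{s+m}=-\sum_{k=0}^m w_{sk}\,\beta_{s+k}\,\epsilon_{s+k-1}. \tag{2.7}$$

## 3 The tdMA(1) model with a sinusoidal coefficient

### 3.1 Definition and notations

Let $\alpha$ be a known irrational number, and let $\langle y\rangle$ be the distance from $y$ to the nearest integer. From now on

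$$b_t(\theta)=A\sin\pi(\alpha t+\varphi)=\theta^Tz_t,\qquad \theta=A\begin{pmatrix}\cos\pi\varphi\\ \sin\pi\varphi\end{pmatrix},\qquad z_t=\begin{pmatrix}\sin\pi\alpha t\\ \cos\pi\alpha t\end{pmatrix}. \tag{3.1}$$

The period is $2/\alpha$, and $A^0$ and $\varphi^0$ are the true amplitude and phase. We put $\Delta=\theta-\theta^0$, so that $\beta_t=\Delta^Tz_t$. We also put $\delta_t(\theta)=\langle\alpha t+\varphi\rangle$, so that $2A\delta_t(\theta)\le|b_t(\theta)|\le\pi A\delta_t(\theta)$. For each date $s$, let $y_s\in[-\frac12,\frac12)$ be the change of phase that makes $b_s$ vanish:

$$\alpha s+\varphi^0+y_s\in\mathbb Z.$$

The mean of $\log|\sin\pi y|$ is $-\log2$. Hence the products $b_1\cdots b_k$ decay geometrically when $A<2$ and typically grow like $(A/2)^k$ when $A>2$, see Lemma B.2.

### 3.2 An illustration: the origin of the exponent 2/3

The following heuristic is not used in the proofs. Among $n$ dates there are some with $|b_t|$ of order $1/n$. At such a date (2.7) forces $|d_{t-1}|$ to be of order $n\|\Delta\|$. Moving away from $\theta^0$ therefore adds about $n^2\|\Delta\|^2$ to $S_n$, which explains the rate $n$.

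At the true value, $\log D_n$ is close to $2n\log(A^0/2)$. If the phase is shifted by $y_s$, the sum in (2.3) stops at date $s$, and $\log D_n$ falls to about $2s\log(A^0/2)$. The amplitude can then be adjusted so that the right-hand side of (2.7) vanishes at $s$, which keeps $S_n$ moderate. For the best dates $|y_s|$ is of order $1/s$. The QMLE thus minimizes an expression like $s+n^2/s^2$, and it selects a date of order $n^{2/3}$.

### 3.3 Asymptotic results

We use the following assumptions.

**H3.1.** The $\epsilon_t$, $t\ge0$, are independent, with mean zero, variance $\sigma^2>0$ and $\sup_tE\epsilon_t^4<\infty$.

**H3.2.** $\Theta=\{\|\theta\|\le\bar A\}$ and $\theta^0\in\Theta^0=\{A_-\le\|\theta\|\le A_+\}$, where $2<A_-<A_+<\bar A$.

**H3.3.** There is a nondecreasing function $\psi\ge2$, with $\log\psi(k)/\log k\to0$, such that $k\langle k\alpha\rangle\ge1/\psi(k)$ for all $k\ge1$.

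**H3.4.** For the same function, $k\langle k\alpha+\varphi^0\rangle\ge1/\psi(k)$ for all $k\ge1$.

The set $\Theta$ contains all the invertible models, so the estimators do not presuppose non-invertibility.

We write $X_n=O_\psi(a_n)$ if for each $\eta>0$ there is a $C$ such that $P\{|X_n|>\psi(n)^Ca_n\}\le\eta$ for all large $n$. When $\psi$ is bounded this is the usual $O_P(a_n)$. In general it allows an additional factor $n^{o(1)}$.

**Theorem 3.1.** *Suppose that H3.1–H3.3 hold.*

(i) *Uniformly in $\theta^0\in\Theta^0$, we have $\|\tilde\theta_n-\theta^0\|=O_\psi(n^{-1})$.*

(ii) *If the innovations are Gaussian, even with $\sigma^2$ known, there is a $C$ such that, for large $n$, every estimator $\check\theta_n$ satisfies*

$$\sup_{\theta\in\Theta^0}P_\theta\{\|\check\theta_n-\theta\|\ge\psi(n)^{-C}n^{-1}\}\ge\tfrac14.$$

**Theorem 3.2.** *Suppose that H3.1–H3.4 hold.*

(i) *The error of the exact QMLE is of exact order $n^{-2/3}$, in the sense that*

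$$\|\hat\theta_n-\theta^0\|=O_\psi(n^{-2/3})\qquad\text{and}\qquad\|\hat\theta_n-\theta^0\|^{-1}=O_\psi(n^{2/3}).$$

(ii) *There are a constant $c>0$ and a random date $\hat s=O_\psi(n^{2/3})$ such that $P\{|b_{\hat s}(\hat\theta_n)|\le e^{-cn}\}\to1$.*

(iii) *The likelihood ratio statistic for the true value satisfies*

$$n^{-1}\{Q_n(\theta^0)-Q_n(\hat\theta_n)\}\to2\log(A^0/2)\quad\text{in probability}.$$

To describe the distribution of $\hat\theta_n$, put

$$\gamma_k=\prod_{j=1}^k(A^0\sin\pi\alpha j)^{-2},\qquad \Omega=\sum_{k\ge0}\gamma_kz_kz_k^T,$$

with $\gamma_0=1$. The series converges by Lemma B.2, and $\Omega$ is positive definite. Let $\zeta_{sj}$, for $s\ge1$ and $j\ge0$, be independent $\mathcal N(0,\Omega)$ vectors. Let $h_s$ be the vector orthogonal to $\zeta_{s0}$ whose second coordinate is $y_s$. Define

$$T_n(s)=2s\log(A^0/2)+W_n(s),\qquad W_n(s)=\operatorname{tr}(\Omega)\sum_{j=1}^n\frac{(h_s^T\zeta_{sj})^2}{\langle j\alpha\rangle^2}.$$

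Let $s^*$ minimize $T_n$ over $s\ge1$, and let $U$ be the rotation of angle $\pi\varphi^0$. To avoid end effects we use sample sizes in

$$\mathbb N_\alpha=\{n:\ \langle j\alpha\rangle>n^{-7/8}\text{ for all }j\in[n-n^{3/4},n]\}.$$

This set has density one, see Appendix B.3.

**Theorem 3.3.** *Suppose that H3.1–H3.4 hold with Gaussian innovations and bounded $\psi$. As $n\to\infty$ in $\mathbb N_\alpha$, the sequences*

$$n^{2/3}(\hat\theta_n-\theta^0)\qquad\text{and}\qquad n^{2/3}\pi A^0Uh_{s^*}$$

*are tight, and the Prokhorov distance between their laws tends to zero.*

**Remark 3.1.** The approximating law depends on $n$ through the points $\alpha j$ modulo 1, so we do not claim convergence to a single law.

**Remark 3.2.** There is no conflict with Alj, Ley & Mélard (2015), whose assumption of decaying weights fails when $A^0>2$. Their method, based on Klimko & Nelson (1978), produces a well-behaved local minimizer, whereas our theorems concern global minimizers. The boundary case $A^0=2$ and vector models are not treated here.

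## 4 Some examples

### 4.1 Example 1: the periods of Alj, Ley & Mélard (2015)

Their simulations use the periods $\sqrt{2499}$ and $\sqrt{2399}$ with zero phase. For either period and $\varphi^0=0$, H3.3 and H3.4 hold with a constant $\psi$. For every $A^0>2$, the sequence $n(\tilde\theta_n-\theta^0)$ is therefore tight, while $n^{2/3}\|\hat\theta_n-\theta^0\|$ is bounded away from zero and infinity in probability. If $A^0=3$, the likelihood ratio statistic for the true value is about $0.81\,n$. A likelihood ratio test with any fixed critical value rejects the true value with probability tending to one.

### 4.2 Example 2: a typical period and phase

For Lebesgue almost every pair $(\alpha,\varphi^0)$, the assumptions hold with $\psi(k)=C\log^2(k+1)$. The two rates are then $n$ and $n^{2/3}$ up to powers of $\log n$. For every irrational algebraic period and zero phase, they are $n^{1+o(1)}$ and $n^{2/3+o(1)}$.

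The assumptions for both examples are checked in Appendix B.3.

## Appendix A. Proof of theorems

The estimators are scale invariant, so we take $\sigma=1$. The letters $c,C$ denote positive constants, and $\Lambda$ denotes a quantity of the form $\psi(n)^C$, so that $\Lambda=n^{o(1)}$. All three may change from line to line, and $n$ is always large. In Sections A.1 and A.2 they do not depend on $\theta^0\in\Theta^0$, and H3.4 is not used there. The Frobenius norm is denoted by $\|\cdot\|_F$.

### A.1 Further preliminaries

Fix $A_1\in(2,A_-)$. By Lemma B.2 there is a $\lambda<1$ such that, whenever $A\ge A_1$,

$$|w_{tk}(\theta)|\le C\lambda^k\max_{1\le j\le k}\delta_{t+j}(\theta)^{-1}. \tag{A.1}$$

Inserting this in (2.5) gives

$$E|g_t|^2\le C\|\Delta\|^2\sum_{\substack{1\le j\le n-t\\ t+j\notin\mathcal N}}\lambda^{2j}\,\delta_{t+j}(\theta)^{-2}. \tag{A.2}$$

We first bound the cross term in $\|\epsilon+d\|^2$.

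**Lemma A.1.** *There is a $\rho_0\in(0,A_--A_1)$ with the following property. For $1/n\le\rho\le\rho_0$ there is a random variable $R_\rho\ge0$, with $ER_\rho\le\Lambda n\rho$, such that*

$$|\epsilon^Td|\le R_\rho+R_\rho^{1/2}\|d\| \tag{A.3}$$

*for every $\theta$ with $\|\Delta\|\le\rho$ and every admissible $d$. Consequently*

$$\|\epsilon+d\|^2\ge\|\epsilon\|^2+\tfrac12\|d\|^2-4R_\rho. \tag{A.4}$$

*Proof.* Write $\delta_t=\delta_t(\theta^0)$ and take $\mathcal N=\{t\le n:\delta_t\le\rho\}\cup\{n+1\}$. Let $\theta$ range over the complex ball $\|\Delta\|\le2\rho$ in $\mathbb C^2$. For $t\notin\mathcal N$,

$$|b_t(\theta)/b_t(\theta^0)-1|\le\rho/(2\delta_t)\le\tfrac12.$$

If $\rho_0$ is small, H3.3 shows that dates with $\delta_t\le\rho^{1/2}$ are at least $\rho^{-1/4}$ apart. Hence, when $t+1,\dots,t+k\notin\mathcal N$,

$$\Big|\log\big|w_{tk}(\theta)/w_{tk}(\theta^0)\big|\Big|\le\sum_{j=1}^k\frac{\rho}{\delta_{t+j}}\le1+2k\rho^{1/4}. \tag{A.5}$$

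For small $\rho_0$, after a slight increase of $\lambda$, these weights therefore satisfy (A.1) on the whole complex ball, with $\delta_t$ in place of $\delta_t(\theta)$. The same is true of (A.2), and Lemma B.1(ii) gives

$$\|G(\theta)\|_F^2=E\|g\|^2\le\Lambda n\rho.$$

Next, $\operatorname{tr}G(\theta)=-\sum_{t\notin\mathcal N}\Delta^Tz_t/b_t(\theta)$. Replacing $b_t(\theta)$ by $b_t(\theta^0)$ changes this sum by at most $C\rho^2\sum_{t\notin\mathcal N}\delta_t^{-2}\le\Lambda n\rho$. Moreover,

$$\Delta^Tz_t/b_t(\theta^0)=a_1+a_2\cot\pi(\alpha t+\varphi^0),$$

where $a_1$ and $a_2$ do not depend on $t$ and have modulus at most $\rho$. Lemma B.1(ii) thus gives $|\operatorname{tr}G|\le\Lambda n\rho$. By H3.1 and $n\rho\ge1$,

$$E|\epsilon^Tg|\le|\operatorname{tr}G|+C\|G\|_F\le\Lambda n\rho.$$

We also have $c\le\|v_s(\theta)\|/\|v_s(\theta^0)\|\le C$. Indeed, the entries with lag $k\le\rho^{-1/4}$ are comparable by (A.5). The squares of the other entries add up to at most $C\rho^{-2}\sum_{k>\rho^{-1/4}}\lambda^{2k}\le C$, and one entry equals 1.

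The functions $|\epsilon^Tg|$, $\|g\|^2$ and $|\epsilon^Tv_s|^2$ are subharmonic in $\theta$. Their suprema over $\|\Delta\|\le\rho$ are thus at most 16 times their averages over the complex ball of radius $2\rho$. With suprema taken over $\|\Delta\|\le\rho$, put

$$\Xi^2=\sum_{s\in\mathcal N}\sup\frac{|\epsilon^Tv_s|^2}{\|v_s\|^2},\qquad R_\rho=\sup|\epsilon^Tg|+\sup\|g\|^2+\Xi^2.$$

Then $E\Xi^2\le C\,\#\mathcal N\le\Lambda n\rho$, and $ER_\rho\le\Lambda n\rho$. By (2.6) and the Cauchy–Schwarz inequality,

$$|\epsilon^Td|\le|\epsilon^Tg|+\Xi\|d-g\|\le|\epsilon^Tg|+\Xi\|g\|+\Xi\|d\|.$$

This implies (A.3), and (A.4) follows. ∎

We now study the dates at which the coefficient is small. Put $m=\lceil(\log n)^2\rceil$. For $1\le s\le n-m$ define

$$\Theta_s=\{\theta\in\Theta:A\ge A_1,\ \delta_s(\theta)\le n^{-1/2}\},\qquad Z_s(\theta)=\sum_{k=0}^mw_{sk}(\theta)\,z_{s+k}\,\epsilon_{s+k-1}.$$

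For $\theta\in\Theta_s$ and $1\le j\le m$ we have $\delta_{s+j}(\theta)\ge\langle j\alpha\rangle/2\ge cj^{-2}$. Hence, for $k\le m$,

$$|w_{sk}|\le C(1+k)^2\lambda^k,\qquad\|\nabla w_{sk}\|\le C(1+k)^5\lambda^k. \tag{A.6}$$

In particular $w_{sm}$ tends to zero faster than any power of $1/n$. Identity (2.7) becomes

$$b_s(\theta)d_{s-1}+w_{sm}(\theta)d_{s+m}=-\Delta^TZ_s(\theta). \tag{A.7}$$

The set $\Theta_s$ consists of two opposite thin annular sectors. By (A.6), both the norm and the Lipschitz constant of $Z_s$ on $\Theta_s$ are at most

$$Y_s=C\sum_{k=0}^m(1+k)^5\lambda^k|\epsilon_{s+k-1}|,\qquad\text{and}\quad EY_s^2\le C.$$

For a set $V$ of pairs $(\theta,u)$, with $u$ a unit vector of $\mathbb R^2$, consider the event

$$\mathcal E_s(V)=\{Y_s\le C_0,\ \text{ and }|u^TZ_s(\theta)|\ge c_0\text{ for all }(\theta,u)\in V\text{ with }\theta\in\Theta_s\}.$$

It depends only on $\epsilon_{s-1},\dots,\epsilon_{s+m-1}$.

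**Lemma A.2.** *There are positive constants $c_0,C_0,r_0,p$ such that $P\{\mathcal E_s(V)\}\ge p$ whenever $V$ has diameter at most $r_0$.*

*Proof.* For $\theta\in\Theta_s$, the variance of $u^TZ_s(\theta)$ is at least $(u^Tz_s)^2+\bar A^{-2}(u^Tz_{s+1})^2$. This is at least $c$, because $|\det(z_s,z_{s+1})|=|\sin\pi\alpha|>0$. The fourth moment is at most $C$ times the squared variance. The Paley–Zygmund inequality gives $P\{|u^TZ_s(\theta)|\ge2c_0\}\ge2p$ for suitable $c_0$ and $p$. Choose $C_0$ so that $P(Y_s>C_0)\le p$. If $r_0$ is small, the Lipschitz bound extends the inequality, with $c_0$ in place of $2c_0$, from one relevant point of $V$ to all of them. ∎

**Lemma A.3.** *Let $\varphi_*\in\mathbb R$ and let $K\le n^{1/4}$ be a positive integer. With probability at least $1-Ce^{-pK}$,*

$$n\|\Delta\|\le\Lambda K\|d\|$$

*for all $\theta\in\Theta$ with $A\ge A_1$ and $\langle\varphi-\varphi_*\rangle\le1/n$, and all admissible $d$. Here $C$ and $\Lambda$ do not depend on $K$ or $\varphi_*$.*

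*Proof.* Put $N=\lfloor n/(2K)\rfloor$. For $i=1,\dots,K$, Lemma B.1(i) gives a date $s_i\in((2i-2)N,(2i-1)N]$ with $\langle\alpha s_i+\varphi_*\rangle\le\psi(n)/N$. Every $\theta$ under consideration then has $\delta_{s_i}(\theta)\le\Lambda K/n$, and so belongs to each $\Theta_{s_i}$.

Cover the set of all pairs $(\theta,u)$ by a fixed number of sets $V$ of diameter at most $r_0$. For each $V$ the events $\mathcal E_{s_i}(V)$ are independent. With probability at least $1-Ce^{-pK}$, one of them occurs for every $V$. For $\Delta\ne0$ take $u=\Delta/\|\Delta\|$. At the corresponding date $s$, (A.7) gives

$$c_0\|\Delta\|\le(|b_s|+|w_{sm}|)\|d\|\le\Lambda Kn^{-1}\|d\|.\qquad∎$$

Small amplitudes need a separate argument.

**Lemma A.4.** *There is a $c>0$ such that $\inf_{\|\theta\|\le A_1}S_n(\theta)\ge(1+c)n$ with probability tending to one, uniformly in $\theta^0\in\Theta^0$.*

*Proof.* Fix a large integer $\ell$. Take $\lfloor n/(\ell+1)\rfloor$ runs of $\ell$ consecutive dates, omitting one date between successive runs. Let $X_j$ be the vector of observations in run $j$, and let $\Gamma_j(\theta)$ be the corresponding block of $\Gamma(\theta)$. The equations of different runs involve disjoint coordinates of $e$ in (2.3). Therefore

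$$S_n(\theta)\ge\sum_jX_j^T\Gamma_j(\theta)^{-1}X_j.$$

The terms are independent. Since $\det\Gamma_j\ge1$, the matrices $\Gamma_j^{-1}$ are bounded and Lipschitz in $\theta$, uniformly in $j$. By Chebyshev's inequality and a finite net, the sum differs from its mean by $o_P(n)$, uniformly in $\theta$.

By the inequality between arithmetic and geometric means, term $j$ has mean at least

$$\ell\,\{\det\Gamma_j(\theta^0)/\det\Gamma_j(\theta)\}^{1/\ell}.$$

By Lemma B.1(i), all but $2n/\ell^2+o(n)$ runs have $\delta_t(\theta^0)>\ell^{-2}$ throughout. For these runs, (2.3) and Lemma B.2 give, uniformly as $\ell\to\infty$,

$$\det\Gamma_j(\theta^0)\ge(A_-/2)^{2\ell}e^{-o(\ell)},\qquad\det\Gamma_j(\theta)\le(A_1/2)^{2\ell}e^{o(\ell)}.$$

The resulting lower bound for the mean of the sum, divided by $n$, is arbitrarily close to $(A_-/A_1)^2>1$ when $\ell$ and then $n$ are large. ∎

### A.2 Proof of Theorem 3.1

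#### A.2.1 Proof of (i)

We prove that, for some $c>0$ and uniformly in $\theta^0$,

$$\sup_{\theta\in\Theta}\Big[\min\{(n\|\Delta\|)^{3/2},cn\}-S_n(\theta)+\|\epsilon\|^2\Big]=O_\psi(1). \tag{A.8}$$

Statement (i) follows, because $S_n(\tilde\theta_n)\le S_n(\theta^0)\le\|\epsilon\|^2$.

Fix $\eta>0$. Let $H\le n\rho_0$ be a power of 2, and consider the shell $H/2<n\|\Delta\|\le H$. Its phases are covered by $CH$ arcs of length $1/n$. Apply Lemma A.3 to each arc with $K=\lceil H^{1/8}\rceil$, and apply Markov's inequality to $R_{H/n}$. Outside an event of probability at most $CH\exp(-pH^{1/8})+\Lambda H^{-1/2}$, inequality (A.4) gives

$$S_n(\theta)-\|\epsilon\|^2\ge H^{7/4}/\Lambda-4H^{3/2}$$

throughout the shell. We can choose a power of two $H_0\le\psi(n)^{C(\eta)}$ such that the right-hand side is at least $H^{3/2}$ for all $H>H_0$, and such that the exceptional probabilities for these $H$ add up to at most $\eta$.

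On the ball $n\|\Delta\|\le H_0$, the bracket in (A.8) is at most $H_0^{3/2}+4R_{H_0/n}=O_\psi(1)$.

It remains to treat $\|\Delta\|\ge\rho_0/2$. Note that $\|\epsilon\|^2/n\to1$ in probability. Lemma A.4 covers the case $A\le A_1$. If $A\ge A_1$, apply Lemma A.3 to $n$ arcs with $K=\lceil n^{1/8}\rceil$. With probability tending to one, every admissible $d$ has $\|d\|\ge n^{7/8}/\Lambda\ge3\|\epsilon\|$, so that $S_n(\theta)\ge4\|\epsilon\|^2$. This proves (A.8). ∎

#### A.2.2 Proof of (ii)

Take $\theta^0,\theta\in\Theta^0$, both with phase zero, and $\mathcal N=\{n+1\}$. Then $M(\theta)(I+G)=M(\theta^0)$. By (A.2) and Lemma B.1(ii), $\|G\|_F\le\Lambda n\|\Delta\|$. Choose the amplitudes so that $\|\Delta\|=1/(2\Lambda n)$, which gives $\|G\|_F\le1/2$.

The two laws of $x$ are the images under $M(\theta)$ of $\mathcal N(0,(I+G)(I+G)^T)$ and $\mathcal N(0,I)$. Since $G$ is triangular, their Kullback–Leibler divergence is at most

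$$\tfrac12\|G\|_F^2+\sum_t\{G_{tt}-\log(1+G_{tt})\}\le\tfrac32\|G\|_F^2.$$

By Pinsker's inequality their total variation distance is at most $1/2$. Under one of the two parameters, any estimator therefore has error at least $\|\Delta\|/2$ with probability at least $1/4$. ∎

### A.3 Proof of Theorem 3.2

Put $\bar Q_n(\theta)=Q_n(\theta)-n\log\|\epsilon\|^2$ and fix $\eta>0$. From now on $\Lambda$ may depend on $\eta$.

#### A.3.1 Construction of a peak

For a date $s\le n^{3/4}$, let

$$\nu_s=(\cos\pi(\varphi^0+y_s),\ \sin\pi(\varphi^0+y_s))^T.$$

On the ray $\theta=A\nu_s$ we have $b_s=0$ and $\delta_t(\theta)=\langle(t-s)\alpha\rangle$. Also $\|A^0\nu_s-\theta^0\|\le\pi A^0|y_s|$. Let $g(A)$ be given by (2.5) with $\mathcal N=\{s,n+1\}$.

Suppose that $\pi A^0|y_s|\le\rho\le\rho_0/2$. The bound (A.2) holds for complex $A$ with $|A-A^0|\le2\rho$, since the moduli of the weights depend only on $|A|$. By subharmonicity,

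$$E\sup_{|A-A^0|\le\rho}|g_t(A)|^2\le C\rho^2\sum_{\substack{1\le j\le n-t\\ t+j\ne s}}\frac{\lambda^{2j}}{\langle(t+j-s)\alpha\rangle^2},\qquad E\sup_{|A-A^0|\le\rho}\|g(A)\|^2\le\Lambda n^2\rho^2. \tag{A.9}$$

The vector $g(A)$ satisfies (2.4) at every date except possibly $s$. Let $\bar Z_s$ be defined like $Z_s$, with the sum extended to $k=n-s$. The equation at date $s$ holds if and only if $\Delta^T\bar Z_s=0$, that is,

$$(A-A^0)\,\nu_s^T\bar Z_s(A\nu_s)+(A^0\nu_s-\theta^0)^T\bar Z_s(A\nu_s)=0. \tag{A.10}$$

On the ray, the first bound in (A.6) holds for all $k$. Hence $\bar Z_s-Z_s=o_P(1)$, uniformly for $|A-A^0|\le\rho$.

Now put $N_0=\lceil n^{2/3}\rceil$ and fix an integer $K$ with $e^{-pK}<\eta/2$. For $i=1,\dots,K$, choose $s_i\in((2i-2)N_0,(2i-1)N_0]$ with $|y_{s_i}|\le\psi(n)/N_0$. Put

$$r=\pi A^0\psi(n)/N_0,\qquad\rho=(1+4C_0/c_0)r,\qquad V_i=\{(A\nu_{s_i},\nu_{s_i}):A\in[A^0-\rho,A^0+\rho]\}.$$

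By Lemma A.2 and independence, with probability at least $1-\eta/2$ there is a date $s=s_i$ for which $|\nu_s^T\bar Z_s|\ge c_0/2$ and $\|\bar Z_s\|\le2C_0$ on this whole interval of amplitudes. The continuous function $\nu_s^T\bar Z_s$ then has constant sign. Since $c_0\rho/2>2C_0r$, the left-hand side of (A.10) has opposite signs at $A^0-\rho$ and $A^0+\rho$. It therefore has a root $A$, and $g(A)$ is admissible for $\theta^\dagger=A\nu_s\in\Theta$.

By (A.9), applied to the $K$ dates, and by (A.3), we have $S_n(\theta^\dagger)\le\|\epsilon\|^2+O_\psi(n^{2/3})$. Since $b_s(\theta^\dagger)=0$, (2.3) gives $\log D_n(\theta^\dagger)\le Cs$. Consequently, with probability at least $1-\eta$,

$$\bar Q_n(\hat\theta_n)\le\bar Q_n(\theta^\dagger)\le\Lambda n^{2/3}. \tag{A.11}$$

#### A.3.2 Proof of (ii) and (iii)

The statements below hold outside an event of probability at most a fixed multiple of $\eta$. Put $\hat\Delta=\hat\theta_n-\theta^0$, and let $\hat d$ be the admissible vector that attains $S_n(\hat\theta_n)$.

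Since $D_n\ge1$, (A.11) gives $S_n(\hat\theta_n)\le\|\epsilon\|^2+\Lambda n^{2/3}$. Then (A.8) gives

$$\|\hat\Delta\|\le\Lambda n^{-5/9}\le n^{-1/2},\qquad S_n(\hat\theta_n)\ge\|\epsilon\|^2-\Lambda.$$

Using (A.11) again, and (A.4) with $\rho=n^{-1/2}$, we obtain

$$\log D_n(\hat\theta_n)\le\Lambda n^{2/3},\qquad\|\hat d\|^2\le\Lambda n^{2/3}. \tag{A.12}$$

By (A.1) and (2.3), for every $k\le n$,

$$\min_{t\le k}\delta_t(\hat\theta_n)\le C\lambda^kD_n(\hat\theta_n)^{1/2}\le C\lambda^k\exp(\Lambda n^{2/3}).$$

Let $\hat s$ minimize $\delta_t(\hat\theta_n)$ over $t\le n$. Taking $k=n$ gives $\delta_{\hat s}(\hat\theta_n)\le\lambda^{n/2}$. Next take $k=N=\lceil\psi(n)^Cn^{2/3}\rceil$ with $C$ large. This gives a date $t\le N$ with $\delta_t(\hat\theta_n)\le\exp(-n^{2/3})$. By H3.3 the two dates coincide, so $\hat s\le N$. This proves (ii).

We have also shown that $|\bar Q_n(\hat\theta_n)|\le\Lambda n^{2/3}$. By (A.8), $\bar Q_n(\theta^0)=\log D_n(\theta^0)+O_\psi(1)$. Finally, (2.3), H3.4 and Lemma B.2 give $\log D_n(\theta^0)=2n\log(A^0/2)+o(n)$. This proves (iii). ∎

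#### A.3.3 Proof of (i)

By (ii),

$$4|y_{\hat s}|\le|b_{\hat s}(\theta^0)|\le\|\hat\Delta\|+e^{-cn}. \tag{A.13}$$

Assumption H3.4 and $\hat s\le N$ give $|y_{\hat s}|\ge1/(N\psi(n))$. Hence $\|\hat\Delta\|\ge n^{-2/3}/\Lambda$.

For the upper bound, apply Lemma A.3 for each $s\le N$, with $\varphi_*=-\alpha s$ and

$$K_s=\lceil K_0+(N|y_s|)^{1/4}\rceil.$$

The numbers $Ny_s$, $s\le N$, are at least $1/\psi(n)$ apart. The exceptional probabilities therefore add up to at most $C\psi(n)e^{-pK_0}$. This is less than $\eta$ if $K_0$ is a large constant multiple of $\psi(n)$, and all the $K_s$ are then at most $n^{1/4}$.

At $s=\hat s$, the lemma and (A.12) give $n\|\hat\Delta\|\le\Lambda K_{\hat s}n^{1/3}$. By (A.13), the quantity $\xi=n^{2/3}\|\hat\Delta\|$ thus satisfies $\xi\le\Lambda(1+\xi^{1/4})$. It follows that $\xi\le\Lambda$. ∎

### A.4 Proof of Theorem 3.3

Here $\Lambda$ is bounded. Fix $\eta>0$ and, for a constant $B$, let

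$$\mathcal S=\{s\le Bn^{2/3}:|y_s|\le Bn^{-2/3}\},\qquad\mathcal J=\{1\le j\le n:\langle j\alpha\rangle\le(\log n)/n\}.$$

By H3.3, $\mathcal S$ has bounded cardinality and $\#\mathcal J=O(\log n)$.

#### A.4.1 Localization and coupling

By Theorem 3.2 and (A.13), $P(\hat s\in\mathcal S)\ge1-\eta$ when $B$ is large. We show the same for $s^*$.

Lemma B.1 gives a date $s\le n^{2/3}$ with $|y_s|\le Cn^{-2/3}$, and at this date $T_n(s)=O_P(n^{2/3})$. Choose $B_0$ so that $\min T_n\le B_0n^{2/3}$ with probability at least $1-\eta/2$. On this event $s^*\le CB_0n^{2/3}$.

There are two indices $j\le n$ with $\langle j\alpha\rangle\le C/n$, and $h_s^T\Omega h_s\ge cy_s^2$. Hence $W_n(s)$ is at least $cn^2y_s^2$ times a $\chi_2^2$ variable, and

$$P\{T_n(s)\le B_0n^{2/3}\}\le CB_0\,(n^{2/3}y_s)^{-2}.$$

For $s\le CB_0n^{2/3}$, the numbers $n^{2/3}y_s$ are at least $c/B_0$ apart. The sum of these probabilities over those $s$ with $n^{2/3}|y_s|>B$ therefore tends to zero as $B\to\infty$, uniformly in $n$. We fix $B$ so that also $P(s^*\in\mathcal S)\ge1-\eta$. This argument also shows that $n^{2/3}h_{s^*}$ is tight.

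The elements of $\mathcal S$ are at least $cn^{2/3}$ apart, and those of $\mathcal J\cup\{0\}$ are at least $cn/\log n$ apart. The dates $t=s+j$, with $s\in\mathcal S$ and $j\in\mathcal J\cup\{0\}$, are thus at least $cn^{2/3}$ apart. They do not exceed $n-m$, because $n\in\mathbb N_\alpha$. So the vectors $Z_t(\theta^0)$ at these dates are independent and Gaussian.

At these dates $\delta_t(\theta^0)=O(n^{-2/3})$. Uniformly in $t$ and $k\le m$, it follows that

$$w_{tk}(\theta^0)^2=\gamma_k(1+o(1)),\qquad U^Tz_{t+k}=\pm z_k+o(1).$$

The covariance matrices of the $U^TZ_t(\theta^0)$ therefore tend uniformly to $\Omega$. After applying linear maps that tend to the identity, we may use these vectors as the corresponding $\zeta_{sj}$. The other $\zeta_{sj}$ are defined independently on an enlarged probability space. Then

$$\|Z_{s+j}(\theta^0)-U\zeta_{sj}\|\le o(1)\,Y_{s+j}. \tag{A.14}$$

#### A.4.2 Expansion near a peak

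Fix a constant $B'$. The estimates of this subsection hold uniformly over $s\in\mathcal S$, $\theta$ and admissible $d$ such that

$$\|\Delta\|\le B'n^{-2/3},\qquad\delta_s(\theta)\le\lambda^{n/2},\qquad\|d\|\le B'n^{1/3}. \tag{A.15}$$

The second coordinate of $U^T\Delta$ is $A\sin\pi(\varphi-\varphi^0)=\pi A^0y_s+o(n^{-2/3})$. Identity (A.7) at date $s$, the Lipschitz bound and (A.14) give $(U^T\Delta)^T\zeta_{s0}=o_P(n^{-2/3})$. The first coordinate of $\zeta_{s0}$ is bounded away from zero in probability. Hence

$$\Delta=\pi A^0Uh_s+o_P(n^{-2/3}). \tag{A.16}$$

Now let $t=s+j$ with $j\in\mathcal J$. Then $|b_t(\theta)|=\pi A^0\langle j\alpha\rangle(1+o(1))$, and (A.7), (A.14) and (A.16) give

$$|d_{t-1}|=\frac{|h_s^T\zeta_{sj}|+o_P(n^{-2/3})(1+Y_t)}{\langle j\alpha\rangle},$$

where the $o_P$ term is uniform in $j$. Since $E\sum_{j\in\mathcal J}(1+Y_{s+j})^2\langle j\alpha\rangle^{-2}\le Cn^2$, the squares of the errors add up to $o_P(n^{2/3})$.

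At the $m$ dates preceding $t$, the coefficient has modulus at least $c/m$. Solving (2.4) backwards from $d_{t-1}$ and using (A.1), we obtain for $k\le m$

$$|d_{t-1-k}|=\gamma_k^{1/2}(1+o(1))\,|d_{t-1}|+O\big(m\|\Delta\|\max_{i\le n}|\epsilon_i|\big).$$

The last term is $O_P(n^{-1/2})$. We have $\sum_k\gamma_k=\operatorname{tr}\Omega$. By Lemma B.1(ii), the indices $j\notin\mathcal J$ contribute $O_P(n^{2/3}/\log n)$ to $W_n(s)$. Therefore

$$\sum_{j\in\mathcal J}\sum_{k=0}^md_{s+j-1-k}^2=W_n(s)+o_P(n^{2/3}). \tag{A.17}$$

By (A.3),

$$n\log(\|\epsilon+d\|^2/\|\epsilon\|^2)=\|d\|^2+o_P(n^{2/3}). \tag{A.18}$$

Finally, $\delta_t(\theta)\ge c/n$ for $t<s$. Thus (2.3) and Lemma B.2 give

$$\log D_n(\theta)\ge2s\log(A^0/2)+o(n^{2/3}),\quad\text{with equality when }b_s(\theta)=0. \tag{A.19}$$

#### A.4.3 Selection of the peak

By Section A.3, $(\hat s,\hat\theta_n,\hat d)$ satisfies (A.15) with probability arbitrarily close to one when $B'$ is large. On the event $\hat s\in\mathcal S$, (A.17)–(A.19) therefore give

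$$\bar Q_n(\hat\theta_n)\ge T_n(\hat s)+o_P(n^{2/3}).$$

Conversely, let $s\in\mathcal S$. For $A-A^0=O(n^{-2/3})$ we have $\bar Z_s(A\nu_s)=U\zeta_{s0}+o_P(1)$, so $\nu_s^T\bar Z_s$ is the first coordinate of $\zeta_{s0}$ up to $o_P(1)$. The sign change argument of Section A.3.1 then gives a root of (A.10) with $A-A^0=O_P(n^{-2/3})$. By (A.9), the pair $\theta=A\nu_s$, $d=g(A)$ satisfies (A.15) with probability arbitrarily close to one when $B'$ is large.

Sum the first bound in (A.9) over the coordinates that do not appear in (A.17). The result is at most

$$C\rho^2\Big\{\sum_{j\le n,\ j\notin\mathcal J}\langle j\alpha\rangle^{-2}+\lambda^{2m}n^2\Big\}=O(n^{2/3}/\log n)$$

when $\rho=O(n^{-2/3})$. Thus $\|g(A)\|^2=W_n(s)+o_P(n^{2/3})$, and (A.18) and (A.19) give

$$\bar Q_n(\hat\theta_n)\le\min_{s\in\mathcal S}T_n(s)+o_P(n^{2/3}).$$

It remains to exclude near ties. Choose $j\le n$ with $\langle j\alpha\rangle\le C/n$. By H3.4, $|y_s|\ge cn^{-2/3}$ on $\mathcal S$. Given all the other $\zeta$ vectors, term $j$ of $W_n(s)$ is thus a $\chi_1^2$ variable multiplied by at least $cn^{2/3}$. For distinct $s,s'\in\mathcal S$ and $\tau>0$, it follows that

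$$P\{|T_n(s)-T_n(s')|\le\tau n^{2/3}\}\le C\tau^{1/2}.$$

Hence $P(\hat s=s^*\in\mathcal S)\ge1-2\eta-o(1)$ in our coupling. Since $\eta$ is arbitrary, (A.16) proves the theorem. ∎

## Appendix B. Arithmetic estimates and assumptions checking

The two lemmas below are of a classical type. Much sharper estimates for products of sines are given by Lubinsky (1999), Avila & Jitomirskaya (2009) and Aistleitner & Borda (2022). We include short proofs of what we need. Throughout, H3.3 holds. It implies that $N$ consecutive points $\alpha t$ are at least $1/(N\psi(N))$ apart modulo 1.

### B.1 Distribution of the phases

**Lemma B.1.** *Let $y\in\mathbb R$ and $\delta_t=\langle\alpha t+y\rangle$. The following bounds are uniform in $y$.*

(i) *Any $N$ consecutive integers include a $t$ with $\delta_t\le\psi(N)/N$. For any arc $I$ of $\mathbb R/\mathbb Z$, the number of these integers with $\alpha t+y\in I$ differs from $N|I|$ by at most $C\psi(N)(1+\sqrt{N|I|})$.*

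(ii) *For $1/n\le\rho\le1/2$, with $t$ ranging over $1,\dots,n$,*

$$\#\{t:\delta_t\le\rho\}\le\Lambda n\rho,\qquad\sum_{\delta_t>\rho}\delta_t^{-2}\le\frac{\Lambda n}{\rho},\qquad\Big|\sum_{\delta_t>\rho}\cot\pi(\alpha t+y)\Big|\le\Lambda n.$$

*Moreover, $\sum_{k=1}^n\langle k\alpha\rangle^{-2}\le\Lambda n^2$.*

*Proof.* (i) For $1\le Q\le N$, Dirichlet's theorem gives coprime integers $a,q$ with $1\le q\le Q$ and $|q\alpha-a|<1/Q$. By H3.3, $q>Q/\psi(N)$. Any $q$ consecutive points $\alpha t+y$ lie within $1/Q$ of distinct points of a translated grid of mesh $1/q$. Taking $Q=N$ proves the first assertion.

If $N|I|\le1$, the second assertion follows from the separation of the points. Otherwise take $Q=\sqrt{N/|I|}$. Each run of $q$ consecutive points has $q|I|+O(1)$ points in $I$. The total error is $O(N/q+q|I|+1)$, which gives the bound.

(ii) The first bound follows from (i), and the second follows from the first by summing over dyadic ranges. For the third, let $N_+(u)$ and $N_-(u)$ count the points in the arcs $(\rho,u]$ and $[-u,-\rho)$. The sum equals

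$$\int_\rho^{1/2}\frac{\pi\{N_+(u)-N_-(u)\}}{\sin^2\pi u}\,du.$$

By (i), its modulus is at most $\Lambda\int_\rho^\infty u^{-2}\sqrt{nu}\,du\le\Lambda n$. The last bound follows from H3.3 and the first two bounds with $\rho=1/n$. ∎

### B.2 Products of sines

**Lemma B.2.** *For every $\eta>0$ there is a $C_\eta$ such that, for all $y\in\mathbb R$ and $k\ge1$,*

$$C_\eta^{-1}e^{-\eta k}\min_{1\le j\le k}\langle y+j\alpha\rangle\le\prod_{j=1}^k|2\sin\pi(y+j\alpha)|\le C_\eta e^{\eta k}.$$

*Proof.* Put $f(u)=\log|2\sin\pi u|$, $\tau=1/(2k\psi(k))$ and $f_\tau=\max\{f,f(\tau)\}$. We have $\int_0^1f=0$ and $\int_0^1f_\tau=O(\tau)$. The upper level sets of $f_\tau$ are arcs, and its range has length $O(\log(1/\tau))$. Integrating Lemma B.1(i) over the levels gives, uniformly in $y$,

$$\Big|\sum_{j=1}^kf_\tau(y+j\alpha)\Big|\le C\psi(k)\sqrt k\,\log(1/\tau)=o(k).$$

The upper bound follows from $f\le f_\tau$. At most one point $u=y+j\alpha$ has $\langle u\rangle<\tau$, and at that point $e^{f(u)-f_\tau(u)}\ge\langle u\rangle$. This gives the lower bound. ∎

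### B.3 The examples and the set $\mathbb N_\alpha$

In Example 1, $\alpha=2/\sqrt L$ with $L=2499$ or $L=2399$, neither of which is a square. If $a$ is the integer nearest to $k\alpha$, then

$$\langle k\alpha\rangle(k\alpha+a)=|4k^2-La^2|/L\ge1/L,\qquad k\alpha+a\le k.$$

So H3.3 holds with $\psi=L$, and H3.4 is the same condition when $\varphi^0=0$.

In Example 2, the set of pairs $(\alpha,\varphi^0)\in[0,1]^2$ with $k\langle k\alpha+\varphi^0\rangle<\log^{-2}(k+1)$ has measure at most $2/\{k\log^2(k+1)\}$. The same bound holds without $\varphi^0$. These measures are summable, so the Borel–Cantelli lemma gives H3.3 and H3.4 almost everywhere. For irrational algebraic $\alpha$, Roth's theorem (Roth, 1955) states that $\inf_kk^{1+\eta}\langle k\alpha\rangle>0$ for every $\eta>0$. We may then take $\psi(k)=\max\{2,\max_{j\le k}(j\langle j\alpha\rangle)^{-1}\}$.

Finally, by Lemma B.1 at most $X^{1/8+o(1)}$ integers $j\le2X$ have $\langle j\alpha\rangle\le X^{-7/8}$. Each of them excludes $O(X^{3/4})$ values $n\in[X,2X]$ from $\mathbb N_\alpha$. Hence $\mathbb N_\alpha$ has density one.
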